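# Outrun by dynamic attackers: Optimal poisoning certificates for linear classifiers are EXPTIME-hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bose, Lessard, Fazel and Dvijotham bound the long-run damage of adaptive online poisoning by a dual certificate. They compute quadratic certificates for linear classifiers trained by SGD on the regularized hinge loss. We ask how close any efficient method can come to the best certificate for this learner. With step size $\eta$, regularization $\sigma$ and poisoning rate $\epsilon$, an elementary quadratic certificate is within $4\Delta$ of optimal, where $\Delta=(\eta/\sigma+\epsilon^2/\sigma^2)^{1/2}$. We prove that, for every $c>0$, approximating the optimum to within $(\eta\sigma)^c\Delta$ is EXPTIME-hard. This rules out polynomial-time algorithms with no complexity assumption. Moreover, unless PSPACE = EXPTIME, near-optimal certificates cannot always be represented by ReLU networks of polynomial size. The proof builds a dataset on which SGD verifies an exponentially long interactive proof, with the attacker as prover.

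## 1 INTRODUCTION

An attacker who watches an online learner and occasionally supplies a training point is controlling a Markov decision process. Bose et al. (2025) use this to certify robustness: every function $\lambda$ of the model parameters gives an upper bound on the attacker's long-run reward. For linear classifiers they take $\lambda$ quadratic and apply convex relaxations. They propose better ways of computing the bound, including learned Lyapunov functions, as future work.

How much could better methods gain for this same learner? There is reason for optimism. Its objective is strongly convex, its clean samples are independent, and weight decay shrinks each past update geometrically. Nevertheless, we show that the worst-case accuracy of an elementary certificate is nearly the best that can be computed efficiently. We prove the following (Section 4).

1. Improving on that accuracy by any fixed power of $\eta\sigma$ is EXPTIME-hard, even with a single target point.
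2. It is EXPTIME-hard to tell whether the optimal certificate is below $0.01$ or above $100$.
3. When the attacker's objective is the loss on the training distribution, accuracy $\eta^{1+c}$ is EXPTIME-hard.
4. Unless PSPACE = EXPTIME, some robust instances have no small circuit $\lambda$ that certifies their robustness.

The update rule, the contamination model and the attacker's constraint set are those of Theorem 3 of Bose et al.

### 1.1 Related Work

**Data Poisoning and Certification.** Online attacks were studied by Wang and Chaudhuri (2018) and Zhang et al. (2020). Steinhardt et al. (2017) certify defenses against static attacks, and Sosnin et al. (2026) certify finite training runs exactly by mixed-integer programming. Gupta et al. (2025) prove NP-completeness of a robustness problem for linear classifiers under static label flips.

**Gradient Descent as a Computer.** The closest earlier result is by Chatziafratis, Roughgarden and Wang (2019). They show that online gradient descent, cycling through data in a fixed order, can simulate polynomial-space computation. Our simulation has to tolerate random sampling, arbitrary injected points and an infinite horizon. Its amplifier uses an effect that appears in the stability lower bounds of Bassily et al. (2020): at a kink, a tiny displacement triggers a full step in a fresh coordinate. Carrying a signal on many unreliable lines goes back to von Neumann (1956).

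**Games and Interactive Proofs.** General succinctly described Markov decision processes are EXPTIME-hard (Littman, 1997). In our problem the transition rule is fixed and only its data and hyperparameters can be chosen. The game we embed is the protocol of Goldwasser, Kalai and Rothblum (2015), which builds on the sum-check protocol of Lund et al. (1992).

## 2 PROBLEM SETUP

**Online learning algorithm.** An instance consists of two finite multisets $Z$ and $Z^{\rm target}$ of rational points in the unit ball of $\mathbb R^d$, and rationals $\eta,\sigma,\epsilon\in(0,1)$. Each point is a feature vector multiplied by its label. The learner performs
$$\theta_{t+1}=(1-\eta\sigma)\theta_t+\eta\,\mathbb I[\theta_t^\top z_t\le1]\,z_t ,$$
which preserves $\Theta=\{\|\theta\|\le1/\sigma\}$.

**Poisoned learning algorithm.** The attacker sees the trajectory so far and submits any $z_t^{\rm adv}$ in the unit ball. With probability $\epsilon$ the step is *poisoned* and $z_t=z_t^{\rm adv}$. Otherwise $z_t$ is drawn uniformly from $Z$. The attacker earns $\ell(\theta_t)$, the average of $\max\{0,1-\theta_t^\top z\}$ over $z\in Z^{\rm target}$.

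### 2.1 Certificate of Robustness

For bounded $\lambda:\Theta\to\mathbb R$, and with $\theta'$ denoting the next iterate, put
$$\operatorname{cert}(\lambda)=\sup_{\theta,\,z^{\rm adv}}\big\{\mathbb E\lambda(\theta')+\ell(\theta)-\lambda(\theta)\big\},\qquad \mathsf{OPT}=\inf_\lambda\operatorname{cert}(\lambda).$$
Let $W_T(\theta)$ be the supremum of the expected total reward over $T$ steps from $\theta$. The following standard facts need neither ergodicity nor strong duality.

**Lemma 2.1.** Every attacker's expected long-run average reward is at most $\mathsf{OPT}$. Also, $\mathsf{OPT}\le\sup_\theta W_T(\theta)/T$ for every $T\ge1$.

*Proof.* The first claim follows by telescoping. For the second, take $\lambda=\frac1T\sum_{t<T}W_t$ and use $\ell(\theta)+\mathbb EW_t(\theta')\le W_{t+1}(\theta)$. ∎

## 3 A BASELINE CERTIFICATE

Let $\theta^*$ minimize the average hinge loss on $Z$ plus $\frac\sigma2\|\theta\|^2$. It is computable in polynomial time. The next statement is the usual Lyapunov estimate for constant-step subgradient methods, and serves as our benchmark.

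**Theorem 1.** Let $\Delta=(\eta/\sigma+\epsilon^2/\sigma^2)^{1/2}$ and $\lambda(\theta)=\|\theta-\theta^*\|^2/(4\eta\sigma\Delta)$. Then
$$\ell(\theta^*)-2\Delta\le\mathsf{OPT}\le\operatorname{cert}(\lambda)\le\ell(\theta^*)+2\Delta .$$

*Proof.* Let $r=\|\theta-\theta^*\|$. The stochastic gradient has norm at most $2$, and its mean is within $2\epsilon$ of a subgradient of the clean objective. Strong convexity gives
$$\mathbb E\|\theta'-\theta^*\|^2-r^2\le\eta(-2\sigma r^2+4\epsilon r+4\eta)\le\eta\sigma(4\Delta^2-r^2).$$
Hence $\mathbb E\lambda(\theta')-\lambda(\theta)\le2\Delta-r$. Since $|\ell(\theta)-\ell(\theta^*)|\le r$, the upper bound follows. Telescoping bounds the long-run average of $\mathbb Er$ by $2\Delta$, and Lemma 2.1 gives the lower bound. ∎

## 4 HARDNESS OF CERTIFICATION

**Theorem 2.** Fix $L\in\mathrm{EXPTIME}$ and integers $a\ge40$, $b\ge a-20$. From a word $w$ one can compute in polynomial time an integer $m$ with $|w|\le m\le|w|^{O(1)}$, a dataset $Z$, a point $z^{\rm tar}$ and a rational $c_0$ with the following properties. Set
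$$\sigma=m^{-2a},\qquad\eta=m^{-2b},\qquad\epsilon=m^{-21}\sqrt{\eta\sigma}.$$
Then, for all sufficiently long $w$:

| $Z^{\rm target}$ | If $w\in L$ | If $w\notin L$ |
|---|---|---|
| $\{z^{\rm tar}\}$ | $\mathsf{OPT}\ge m^{-15}\sqrt{\eta/\sigma}$ | $\mathsf{OPT}\le2^{-\lvert w\rvert}$ |
| $Z$ | $\mathsf{OPT}\ge c_0+\eta m^{-24}/50$ | $\mathsf{OPT}\le c_0+\eta m^{-24}/100$ |

*Proof.* The full proof is in Appendices A–D. It has three ingredients.

(i) *Gates.* One sample changes the margin of another through their inner product, so influence is symmetric. We obtain one-way influence by copying a signal into many coordinates. Frequent samples write to these coordinates with tiny weights, and rare samples read them with large weights. Reading ruins a coordinate for a while, but only a small fraction are ruined at once. This gives Boolean gates with gain. The attacker can operate designated switches but is too weak to overwrite the gates.

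(ii) *Coins.* Sampling noise sometimes erases a stored token. The attacker can discard a surviving token but cannot restore an erased one. The pattern of reported survivals is unpredictable enough for a sum-check challenge.

(iii) *Rewards.* The target incurs loss while an accepting token is stored. On an infinite horizon the gates eventually fail, and the attacker may forge this token. We therefore let noise erase it too. Its typical lifetime is far longer than an honest proof and far shorter than the time between failures. ∎

**Corollary 3.** For every fixed $c>0$, the following tasks are EXPTIME-hard, even when $1/\eta$, $1/\sigma$ and $1/\epsilon$ are integers given in unary. In particular, none has a polynomial-time algorithm.

1. Approximating $\mathsf{OPT}$ to within $(\eta\sigma)^c\Delta$.
2. Distinguishing $\mathsf{OPT}\le0.01$ from $\mathsf{OPT}\ge100$.
3. Approximating $\mathsf{OPT}$ to within $\eta^{1+c}$ when $Z^{\rm target}=Z$.

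*Proof.* Our instances have $\Delta\le\sqrt{2\eta/\sigma}$. For 1 and 3, choose $b$ so that $\eta^c\le m^{-25}$. For 2, take $a=40$ and $b=20$, so that $m^{-15}\sqrt{\eta/\sigma}=m^5$. Finally, $\mathrm P\ne\mathrm{EXPTIME}$ by the time hierarchy theorem. ∎

Call $\lambda$ a *circuit* if it is built from the coordinates of $\theta$ and rational constants by $+$, $\times$ and $\max$. This includes polynomials and ReLU networks.

**Corollary 4.** If every instance has a circuit $\lambda$ of polynomial description length with $\operatorname{cert}(\lambda)\le\mathsf{OPT}+1$, then PSPACE = EXPTIME.

*Proof.* Take $a=40$ and $b=20$. Then $w\notin L$ exactly when some circuit of that length has $\operatorname{cert}(\lambda)\le2$. After introducing variables for the gate values and update indicators, "$\operatorname{cert}(\lambda)>2$" is an existential sentence over the reals of polynomial size. Such sentences are decidable in polynomial space (Canny, 1988), and the circuits can be enumerated in polynomial space. ∎

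**Remark 4.1.** For $w\in L$ we exhibit an attacker, and for $w\notin L$ we bound every attacker from every initial state. So Theorem 2 also holds for the attacker's optimal long-run reward.

## 5 CONCLUSION AND FUTURE WORK

For hinge-loss SGD, accuracy $O(\Delta)$ is elementary, while accuracy $(\eta\sigma)^c\Delta$ is impossible in polynomial time. This is a worst-case statement. Our instances have high dimension and poisoning rate below $\sqrt{\eta\sigma}$, and we do not settle the cases of fixed dimension or constant $\epsilon$. We also give no matching upper bound: we do not know whether $\mathsf{OPT}$ can be approximated to arbitrary accuracy in exponential time.

## A Notations

Asymptotic notation refers to $|w|\to\infty$ with $L,a,b$ fixed, and $C$ is an absolute constant. The integer $m$ is chosen in B.2.

| Notation | Value | Interpretation |
|---|---|---|
| $n,\ \rho$ | $1/(\eta\sigma),\ 1-1/n$ | Decay time and decay factor |
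| $\tau$ | $\lceil10n\ln n\rceil$ | Age at which an update is negligible |
| $H$ | $1/\eta$ | Rescaled hinge threshold |
| $K$ | $n/m^6$ | Cells per variable |
| $h,\ g$ | $m^{-16},\ m^{-18}$ | Signal sizes in cells |
| $V$ | $m^{-14}\sqrt n$ | Signal size on wires |
| $u,\ \gamma$ | $m^{-13},\ 2\sqrt\sigma$ | Noise and bias weights |
| $\nu$ | $m^{-9}$ | Relay probability per variable |
| $\alpha,\ \delta$ | $10^{-3},\ m^{-2}$ | Tolerances |

The assumptions on $a$ and $b$ give
$$\sqrt n\ge m^{60},\quad H\ge m^{-20}\sqrt n,\quad\gamma\le2m^{-40},\quad\epsilon n=m^{-21}\sqrt n=g\sqrt K,\quad\tau/n=O(\log m).$$

Put $x_t=\theta_t/\eta$. Then $\|x_t\|\le n$ and
$$x_{t+1}=\rho x_t+\mathbb I[x_t^\top z_t\le H]\,z_t.$$
The *margin* of $z$ is $x_t^\top z-H$, and $z$ is *active* if its margin is nonpositive. A clean sample *fires* if it is drawn while active. We write $x[j]$ for the coefficient of the basis vector $e_j$.

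## B Construction

### B.1 The program

A *program* is a directed graph without loops or parallel edges, together with a set of bits. Its start node $q_0$ has no incoming edge. Its accepting node $q_*$ has no outgoing edge and a single predecessor $q_-$. A node is either plain or of type write$(j,c)$, which assigns the value $c$ to bit $j$. An edge leaving a plain node may carry a test "bit $j$ equals $c$". A player walks from $q_0$, choosing among the edges whose tests hold. Bits are written before they are tested.

A *lottery* is a path $p_1\to p_2\to p_3\to p_4$ of plain nodes, without tests. It is entered only at $p_1$ and left only at $p_4$, by an edge called *win* or an edge called *lose*. Lotteries will occur in blocks of $k$. A block's *outcome* in $\{0,1\}^k$ records its wins. The outcome is *admissible* if there are at least $k/4$ wins.

**Lemma B.1.** From $w$ one can construct in polynomial time a program and integers $P,k$, with $|w|\le P\le|w|^{O(1)}$ and $P^4\le k\le3P^4$, such that every walk has length at most $2^P$ and the following hold.

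(a) If $w\in L$, the player has a strategy outside the lotteries that reaches $q_*$ whenever all outcomes are admissible.

(b) If $w\notin L$, each block has a set of at most $P$ admissible outcomes, determined by the walk before the block. Every walk that reaches $q_*$ has a block whose outcome lies in its set.

*Proof.* We recall the Goldwasser–Kalai–Rothblum protocol. The computation tableau for $L$ gives a polynomial $S\ge|w|$ and a layered circuit with at most $2^S$ layers of $2^S$ gates. Each gate above layer $0$ is a Boolean function of two gates in the preceding layer. The wiring, the gate functions and layer $0$ are computable in polynomial time. Gate $0$ of the last layer equals $1$ exactly when $w\in L$.

Take $k=2\cdot3^e$ and $\mathbb F=\mathbb F_2[Y]/(Y^k+Y^{k/2}+1)$. This is a field, which we identify with $\{0,1\}^k$. Let $\Phi_l:\mathbb F^S\to\mathbb F$ be the multilinear extension of layer $l$. Then
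$$\Phi_l(\mathbf r)=\sum_{\mathbf g,\mathbf g'\in\{0,1\}^S}\ \sum_{i,j\in\{0,1\}}A_l^{ij}(\mathbf r,\mathbf g,\mathbf g')\,\Phi_{l-1}(\mathbf g)^i\,\Phi_{l-1}(\mathbf g')^j ,$$
where the multilinear polynomials $A_l^{ij}$ encode the wiring and the gate coefficients. They and $\Phi_0$ can be evaluated by direct summation, in polynomial space and time $2^{O(S)}\mathrm{poly}(k)$.

The program holds a claimed value of $\Phi_l(\mathbf r)$, starting with the claim that the output is $1$. It removes the $2S$ summation variables one at a time:

1. The player writes a polynomial of degree at most $2$, claimed to be the partial sum as a function of the current variable.
2. The program checks that its values at $0$ and $1$ add up to the current claim.
3. A block of lotteries produces $\beta\in\mathbb F$, and the value at $\beta$ becomes the new claim.

Once $\mathbf g,\mathbf g'\in\mathbb F^S$ are fixed, the player writes a polynomial of degree at most $S$, claimed to be $\beta\mapsto\Phi_{l-1}(\mathbf g+\beta(\mathbf g'-\mathbf g))$. The program checks the current claim using its values at $0$ and $1$. One more block then gives a claim about $\Phi_{l-1}$. At layer $0$ the claim is checked directly. A failed check or an inadmissible outcome leads to a dead end.

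Writing the true polynomials proves (a). If a claim is false and the check passes, the written polynomial differs from the true one. The next claim can then be true only at the at most $S$ roots of their difference. This proves (b).

The procedure uses polynomial space. It therefore has a program of polynomial size, whose bits hold the tape and whose nodes record the machine state and head position. Take $P=S^2$. ∎

### B.2 The network

We use four kinds of Boolean variables:

- *latches*, which store values: one for each node, two ($B_{j,0}$ and $B_{j,1}$) for each bit, and a token $X$;
- *switches*, through which the attacker acts;
- two noise *sensors* $N_X$ and $N_*$, with radii $R_X=\lceil(\ln P)^{1/4}\rceil$ and $R_*=P$;
- *lamps*, which are needed only when $Z^{\rm target}=Z$.

A *rule* has the form "conjunction of literals $\Rightarrow$ head". Write $\langle q\rangle$ for $q\wedge\bigwedge_{q'\ne q}\neg q'$, where $q'$ ranges over nodes. The *set rules* are:

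1. For each edge $q\to q'$, the rule $q\wedge\bigwedge_{q''\ne q,q'}\neg q''\Rightarrow q'$. Add the literal $\neg B_{j,1-c}$ if $q$ is write$(j,c)$. Add $B_{j,c}$ if the edge tests that bit $j$ equals $c$. Add $X$ if it is a win edge.
2. The restart rule $\bigwedge_{q\ne q_0}\neg q\Rightarrow q_0$.
3. The rule $\langle q\rangle\Rightarrow B_{j,c}$ for each node $q$ of type write$(j,c)$, and $\langle p_1\rangle\Rightarrow X$ for each lottery.

Each latch $v$ also has a *hold rule* $v\Rightarrow v$. We add the literal $\neg N_X$ to the hold rule of $X$, and $\neg N_*$ to that of $q_*$. Each set rule receives its own switch as a further positive literal. Each hold rule receives its own switch as a further negative literal.

Let $m_0$ count the variables and rules so far, and put $m=4(m_0P)^2$. Add $m/4$ lamps, each with the single rule $q_*\wedge\neg q_-\Rightarrow\text{lamp}$. There are now at most $m$ variables and rules. Also $m\ge P^2$ and $\log m=O(\log P)$.

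### B.3 The dataset

The coordinates are a bias $e_0$, a noise coordinate $e_\xi$, a *wire* $e_v$ for each variable, and *cells* $e_{v,1},\dots,e_{v,K}$ for each variable other than a sensor. For $z'\perp e_0$ write
$$[\omega;z']=\gamma(1+\omega/H)e_0+z'.$$
Its margin is
$$\omega+x^\top z'+\gamma(1+\omega/H)\,(x[0]-H/\gamma).\tag{1}$$
Let $r^+$ and $r^-$ be the sets of variables that occur positively and negatively in rule $r$. Put $\mathbf d_r=\sum_{v\in r^-}e_v-\sum_{v\in r^+}e_v$. The clean samples are as follows, with $1\le i\le K$.

| Sample | Vector | Probability of each |
|---|---|---|
| Regulator | $\gamma e_0$ | $1/2$ |
| Noise | $\pm ue_\xi$ | $1/8$ |
| Rule $r$ with head $v$ | $[h^2(\lvert r^+\rvert-\frac\alpha2);\ \frac{h^2}V\mathbf d_r+\frac h{m^4}e_{v,i}]$ | $m^{-2}/K$ |
| Relay of a latch or lamp $v$ | $[\frac h4;\ -\frac12e_{v,i}+\frac V{\nu n}e_v]$ | $\nu/K$ |
| Relay of a switch $v$ | $[\frac g4;\ -\frac12e_{v,i}+\frac V{\nu n}e_v]$ | $\nu/K$ |
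| Relay of a sensor $v$ of radius $R$ | $[g;\ \pm\frac g{Ru\sqrt n}e_\xi+\frac V{\nu n}e_v]$ | $\nu/2$ |

Rule and relay samples have total probability at most $2/m$. The zero vector receives the remaining probability. All probabilities are multiples of $1/(8m^3n)$, so they define a multiset $Z$ of polynomial size. Finally, put
$$z^{\rm tar}=\big[\tfrac V2(1-\tfrac\alpha2);\ \tfrac12(e_{q_-}-e_{q_*})\big].$$
All these vectors are rational and lie in the unit ball. For the target, use $V/H\le m^6$.

## C Dynamics

Everything in this appendix holds for every attacker and every $\theta_0\in\Theta$.

Let $f_v(t)$ be the fraction of the relays of $v$ that are active. Let $\chi_t=\pm1$ if the noise sample $\pm ue_\xi$ is drawn, and $\chi_t=0$ otherwise. Starting from zero, define
$$y_v(t+1)=\rho y_v(t)+f_v(t)/n,\qquad\xi(t+1)=\rho\xi(t)+\chi_t/\sqrt n .$$
Then $y_v\in[0,1]$. Call $v$ *high* if $y_v\ge1-\alpha$ and *low* if $y_v\le\alpha$. In one step, each of $y_v$ and $1-y_v$ retains at least a fraction $\rho$ of its value. Since $\rho^{5n}(1-\alpha)>\alpha$,
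$$\text{a high time and a low time of a variable are more than }5n\text{ steps apart.}\tag{2}$$

The *deficit* of rule $r$ is
$$D_r=\sum_{v\in r^+}(1-y_v)+\sum_{v\in r^-}y_v .$$
The rule is *enabled* if $D_r\le\alpha$ and *firm* if $D_r\le\alpha/4$. It is firm whenever each summand is at most $\delta$. Distinct set rules with the same head contain opposite literals, so at most two rules with a given head are enabled at once. Write $D_*=1-y_{q_*}+y_{q_-}$ for the deficit of the lamp rules.

### C.1 Good times

At each step we track the following events:

- the step is poisoned;
- the regulator is drawn;
- a given noise sample is drawn;
- some rule or relay sample is drawn;
- a relay of a given variable is drawn;
- a relay of a given variable fires;
- a rule sample containing a given cell fires.

For such an event, let $I_s$ be its indicator and $\pi_s$ its probability given the past. Let $\pi\ge\pi_s$ be the total probability of the samples involved, with $\pi=\epsilon$ for the first event. Call $t$ *good* if $t\ge6\tau$ and, for every tracked event and every interval $J\subseteq[t-6\tau,t)$,
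$$\Big|\sum_{s\in J}(I_s-\pi_s)\Big|\le m\sqrt{\pi|J|}+m^2.\tag{3}$$
Otherwise $t$ is *bad*.

For a martingale with increments bounded by $1$ and total conditional variance at most $s^2$, Freedman's (1975) inequality bounds the probability of a deviation $D$ by $2\exp(-D^2/(2s^2+2D/3))$. So each instance of (3) fails with probability at most $2e^{-m^2/4}$. A union bound gives
$$\Pr[t\text{ is bad}]\le e^{-m^2/5}\qquad(t\ge6\tau).\tag{4}$$

By Abel summation, (3) also holds with weights $\rho^{\max J-s}$. Since $\rho^\tau\le n^{-10}$, steps older than $\tau$ contribute $O(n^{-9})$ to $x$, $y$ and $\xi$. We absorb these contributions into the error terms.

**Lemma C.1.** If $t$ is good and $s\in[t-4\tau,t]$, then:

(a) $x_s[0]=H/\gamma+O(m^2)$;

(b) $|x_s[v]/V-y_v(s)|\le2m^{-4}$ for every variable $v$;

(c) $|\xi(s)|\le m^2$ and $x_s[\xi]/(u\sqrt n)=\xi(s)+o(1)$. In particular, both noise samples are active.

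*Proof.* (a) Put $d_s=x_s[0]-H/\gamma$. Since $H/(\gamma n)=\gamma/4$, we have $d_{s+1}=\rho d_s+\zeta_s-\gamma/4$, where $\zeta_s$ is the bias component of the applied update.

On poisoned steps $|\zeta_s|\le1$. On rule and relay draws $0\le\zeta_s\le2\gamma$. On regulator draws $\zeta_s=\gamma\,\mathbb I[d_s\le0]$. The bound in (3) is at most $\pi|J|/10+4m^2$, and $\epsilon\le\gamma/m$. Hence $\sum_J(\zeta_s-\gamma/4)\le O(m^2)$ on intervals where $d>0$, and the sum is at least $-O(m^2)$ on intervals where $d\le0$. Apply Abel summation starting just after the last sign change, where $|d|\le2$. If there was none in the last $\tau$ steps, start from $s-\tau$.

(b) A relay of $v$ fires with probability $(1-\epsilon)\nu f_v$. By (3), relays contribute $V(y_v+o(m^{-4}))$. Rule samples contribute at most $nh^2/V=m^{-4}V$ in absolute value. The attacker contributes at most $2\epsilon\tau=O(m^{-7}\log m)V$.

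(c) By (3), $|\xi|=O(m\sqrt{\log m})\le m^2$ on $[t-5\tau,t]$. Now put $d_s=x_s[\xi]-u\sqrt n\,\xi(s)$. If a noise sample fires, then $d_{s+1}=\rho d_s$. If one is drawn but inactive, then $\chi_sx_s[\xi]>H/u\ge m^{-7}\sqrt n$. In that case $\chi_sd_s\ge1$, so $|d_{s+1}|=|\rho d_s-u\chi_s|\le\rho|d_s|$.

Thus only sensor relays and the attacker can increase $|d|$. Over $\tau$ steps they add at most
$$4\nu\tau\frac g{u\sqrt n}+2\epsilon\tau=O\Big(\frac{\log m}m\Big)u\sqrt n .$$
Finally, $u|x_s[\xi]|\le2m^{-24}\sqrt n\le H$. ∎

For rule and relay samples, the last term of (1) is $O(m^{-38})=o(h^2)$. A relay's own wire changes its margin by at most $2V^2/(\nu n)=2g/m$. So at the times covered by Lemma C.1, the margins are
$$\begin{aligned}
\text{rule sample:}\quad&h^2(D_r-\alpha/2+o(1))+m^{-4}h\,x[v,i],\\
\text{relay of a cell, with offset }\omega:\quad&\omega-x[v,i]/2+o(g),\\
\text{relay of a sensor:}\quad&g(1\pm\xi/R+o(1)),\\
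\text{target:}\quad&\tfrac V2(D_*-\alpha/2+o(1)).
\end{aligned}\tag{5}$$

### C.2 Cells and gates

Let $\kappa_{v,i}(s)$ count the active rule samples that contain cell $(v,i)$. Each has probability $m^4/n$ and adds $h/m^4$ to the cell. If $t$ is good and $s\in[t-4\tau,t]$, then by (3) the rule samples fired in $[s-\tau,s)$ contribute
$$h\Big(\frac1n\sum_{s'=s-\tau}^{s-1}\rho^{s-1-s'}\kappa_{v,i}(s')+o(1)\Big)\tag{6}$$
to $x_s[v,i]$. Indeed $\pi\le m^5/n$, so the error in the bracket is $O(\sqrt{\log m/m})$.

Call cell $(v,i)$ *spoiled at $s$* if its relay was drawn in $[s-2\tau,s)$. For a latch or lamp, also call it spoiled if the absolute values of the $e_{v,i}$-components of the poisoned points in that interval sum to more than $h/10$.

**Lemma C.2.** Let $t$ be good and $s\in[t-3\tau,t]$. At most $\delta K/2$ cells of each variable are spoiled at $s$. For an unspoiled cell of a latch or lamp $v$:

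- $x_s[v,i]$ is within $h/10$ of (6);
- throughout $[s-\tau,s]$, $\kappa_{v,i}$ lies between the number of firm rules and the number of enabled rules with head $v$.

*Proof.* The relays of $v$ are drawn at most $4\nu\tau=O(Km^{-3}\log m)$ times in $[s-2\tau,s)$. The vector of the attacker's absolute sums has norm at most $4\epsilon\tau$. So the attacker spoils at most $(40\epsilon\tau/h)^2=O(Km^{-4}\log^2m)$ cells.

At every time in $[s-\tau,s]$, an unspoiled cell is within $h/10$ of the corresponding expression (6). Since $\kappa_{v,i}\le m$, its absolute value is at most $(m+1)h$. By (5), each rule sample containing it has margin $h^2(D_r-\alpha/2+o(1))$. That sample is therefore active if $r$ is firm, and inactive if $r$ is not enabled. ∎

The attacker *presses* a switch $v$ by submitting $K^{-1/2}\sum_ie_{v,i}$.

**Lemma C.3.** Let $t$ be good.

(a) Let $v$ be a latch or lamp. If no rule with head $v$ is enabled in $[t-3n,t)$, then $v$ is not high at $t$. If none is enabled in $[t-2\tau,t)$, then $y_v(t)\le\delta$.

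(b) If at each time in $[t-2\tau,t)$ some rule with head $v$ is firm, then $y_v(t)\ge1-\delta$.

(c) If switch $v$ is pressed throughout $[t-2\tau,t)$, then $y_v(t)\ge1-\delta$. If in that interval the attacker only presses other switches or submits $0$, then $y_v(t)\le\delta$.

(d) Let $v$ be a sensor of radius $R$. If $|\xi|\le R/2$ on $[t-\tau,t)$, then $y_v(t)\le\delta$. If $|\xi|\ge2R$ on $[t-n,t)$, then $v$ is not low at $t$.

*Proof.* (a) Suppose no rule with head $v$ is enabled in $[s-2n,s)$. At most two are enabled at any earlier time. By Lemma C.2, unspoiled cells at $s$ are at most $(2e^{-2}+0.1+o(1))h<0.4h$. By (5), $f_v(s)\le\delta/2$. In the first case this holds for the last $n$ steps, so $y_v(t)\le e^{-1}+\delta$. In the second it holds for the last $\tau$ steps.

(b) Throughout $[t-\tau,t)$, unspoiled cells exceed $0.8h$. Hence $f_v\ge1-\delta/2$ there.

(c) Clean samples never increase a switch's cells. So the pressed point has inner product at most $3\epsilon\tau\le H$ with $x$, and is always active. Throughout $[t-\tau,t)$, unspoiled cells equal $(1+o(1))\epsilon n/\sqrt K=(1+o(1))g$ in the first case and $o(g)$ in the second. Apply (5).

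(d) By (5), $f_v=0$ in the first case and $f_v\ge1/2$ in the second. ∎

### C.3 Noise

Let $E_R(s)$ be the event that $|\xi|\ge2R$ throughout $[s+n,s+5n]$.

**Lemma C.4.** Let $1\le R\le m$, and condition on the past at a stopping time $s$.

(a) $E_R(s)$ has probability at least $e^{-CR^2}$.

(b) For $T\ge n$, the probability that $|\xi|>R/2$ somewhere in $[s+\tau,s+\tau+T]$ is at most $C(T/n)e^{-R^2/C}$.

*Proof.* The future $\chi_t$ are independent and symmetric. Each is nonzero with probability $(1-\epsilon)/4$.

(a) By symmetry assume $\xi(s)\ge0$. Divide the next $n$ steps into $M$ nearly equal intervals, where $M$ is a large constant multiple of $R^2$. Each interval's contribution to $\xi(s+n)$ is symmetric, with variance $\Theta(1/M)$ and fourth moment $O(1/M^2)$. By the Paley–Zygmund inequality, it exceeds $c/\sqrt M$ with probability at least $c$, for an absolute $c>0$. So $\xi(s+n)\ge c\sqrt M\ge1000R$ with probability at least $c^M$.

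For $0\le j\le4n$, the process $\rho^{-j}\xi(s+n+j)$ is a martingale with total variance at most $e^9$. By Kolmogorov's inequality, with probability at least $1/2$ it never falls by $500$. Since $\rho^{4n}\ge1/60$, this gives $E_R(s)$.

(b) After time $s+\tau$, the steps before $s$ contribute $o(1)$. On a window $[t_0,t_0+n]$, the rest of $\xi(t)$ is $\rho^{t-t_0}$ times a martingale whose squared increment bounds sum to $O(1)$. Apply the maximal Hoeffding inequality on each window. ∎

## D Proof of Theorem 2

Call a good time $t$ *lit* if $D_*\le2\delta$ throughout $[t-2\tau,t]$. Call it *dark* if $D_*>\alpha$ throughout that interval.

### D.1 The case $w\in L$

We give an attacker for which the expected long-run fraction of lit times is $1-o(1)$. It works in cycles of $2^{2P}$ steps. By (4) and Lemma C.4(b), each cycle after the first has the following two properties with probability $1-o(1)$: all its times are good, and $|\xi|\le R_*/2$ after its first $\tau$ steps. We describe the run on this event.

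The attacker first submits $0$ for $4\tau$ steps, and then makes *moves*. A move presses one switch for $6\tau$ steps and then submits $0$ for $4\tau$ steps. By Lemma C.3(c), that switch has $y\ge1-\delta$ from step $2\tau$ to step $6\tau$ of the move, and $y\le\delta$ from step $8\tau$ on. All other switches have $y\le\delta$ throughout.

Call a latch *settled at $c\in\{0,1\}$* if $|y_v-c|\le\delta$ during the last $2\tau$ steps. Lemma C.3 and induction on time give three facts. When $X$ or $q_*$ is to be held at $1$, they also require its sensor to have $y\le\delta$.

1. A settled latch stays settled while none of its rules' switches is pressed. At $0$ none of its rules is enabled, and at $1$ its hold rule is firm.
2. Pressing the switch of a hold rule leaves its head settled at $0$, from any state. No rule with that head is enabled from step $2\tau$ to step $6\tau$. So $y_v\le\delta$ from step $4\tau$, and this keeps the hold rule disabled afterwards.
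3. Pressing the switch of a set rule whose other literals stay settled and true leaves its head settled at $1$. The rule is firm from step $2\tau$ to step $6\tau$. So $y_v\ge1-\delta$ from step $4\tau$, and the hold rule is firm from then on.

The attacker clears all latches, applies the restart rule, and follows Lemma B.1(a). It traverses $q\to q'$ by setting $q'$ and clearing $q$. At write$(j,c)$ it sets $B_{j,c}$ and clears $B_{j,1-c}$.

In a lottery it sets $X$, walks to $p_4$, and presses the switch of the win rule. If the head of that rule is then settled at $1$, it clears $p_4$. Otherwise it clears that head and takes the lose edge. This decision uses only the values $y_v$, which are functions of the trajectory. By fact 1, an unsettled $X$ disturbs no other latch.

Pad all lotteries to a common duration $O(\tau)$. A lottery is won if $|\xi|\le R_X/2$ after its first $\tau$ steps. By Lemma C.4(b), this noise event has conditional probability at least
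$$1-O(\log P)\,e^{-\sqrt{\ln P}/C}\ge1/2 .$$
By Azuma's inequality, with probability at least $1-2^Pe^{-k/8}$ it occurs at least $k/4$ times in every block. The attacker then reaches $q_*$ within $O((2^P+m)\tau)=o(2^{2P})$ steps. It submits $0$ for the rest of the cycle, and those times are lit.

### D.2 The case $w\notin L$

Fix any attacker and any initial state.

**A Boolean description of the run.** Say that latch $v$ is *on* at $t$ if, for some $s\le t$, a rule with head $v$ is enabled at $s$ and $v$ is never low in $[s,t]$. Otherwise it is *off*. At a good time $t$:

- A high latch is on at both $t-1$ and $t$, by Lemma C.3(a) and (2).
- A low latch is off.
- If $v$ turns on at $t$, then a rule with head $v$ is enabled at $t$. By the first property, this is a set rule.

Order the changes at time $t$ so that latches first turn off and then turn on, one at a time. Whenever a latch turns on, the latch literals of one of its set rules are then true.

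An *epoch* is a maximal interval of good times. Within an epoch, let $Q$ be the set of nodes that are on. A node can turn on only if $Q$ is a singleton containing one of its predecessors, or if the node is $q_0$ and $Q=\varnothing$. An *attempt* starts when $q_0$ turns on. It ends when $Q$ becomes empty or the epoch ends.

The successive distinct singleton values of $Q$ in an attempt form a path from $q_0$. This path is a legal walk of the program. Indeed, $B_{j,1-c}$ is off when the path leaves write$(j,c)$, and it can turn on only at a node write$(j,1-c)$. So every test that is passed is true.

**Erasure.** Let $v$ be $X$ or $q_*$, with sensor radius $R$. Suppose that all times in $[s,t]$ are good and no set rule of $v$ is enabled during them. Then
$$E_R(s)\ \Longrightarrow\ v\text{ is never high in }[s+5n,t].\tag{7}$$
To see this, note that Lemma C.3(d) disables the hold rule on $[s+2n,s+5n]$. By Lemma C.3(a), $v$ is not high at $s+5n$. The hold rule needs $v$ to be high, so the conclusion persists by induction.

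**Attempts rarely succeed.** In a visit to a lottery, let $s$ be the first time that $p_3$ turns on. Then $p_4$ is low at $s$. By (2), the walk cannot leave $p_4$ until after time $s+5n$. Until it leaves, no set rule of $X$ is enabled, since that would require $Q=\{p_1\}$ for some lottery. So by (7), the event $E_{R_X}(s)$ prevents a win. Its conditional probability is at least $e^{-CR_X^2}\ge P^{-1/2}$.

The windows $[s,s+5n)$ of successive lotteries are disjoint and begin at stopping times. Hence, given the past, a block produces any specified admissible outcome with probability at most $(1-P^{-1/2})^{k/4}$. By Lemma B.1(b), an attempt reaches $q_*$ with conditional probability at most
$$2^PP\exp(-P^{7/2}/4)\le e^{-P^3}.\tag{8}$$

**Rewards expire.** Call a good time *paying* if $D_*\le\alpha$. An *episode* is a maximal interval within an epoch on which $q_*$ is on and $q_-$ is off. Every paying time lies in an episode, and the set rule of $q_*$ is never enabled in an episode. Split the time from an episode's start into windows of length $5n$. By (7) and Lemma C.4(a), the episode contains at most $5ne^{CP^2}$ paying times in conditional expectation.

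No node can turn on while $q_*$ is on. So an episode ends only when $q_*$ turns off or the epoch ends. In every episode of an epoch after the first, $q_*$ was turned on from $Q=\{q_-\}$. Such an episode has $Q=\{q_*\}$, and $Q$ is empty once $q_*$ turns off. It follows that all episodes after the second belong to distinct attempts that reach $q_*$.

Every epoch is preceded by a bad time. By (4), the first $T$ steps contain at most $6\tau+Te^{-m^2/5}$ bad times in expectation, and hence at most that many epochs. They contain at most $T$ attempts. By (8), the expected fraction of these steps that are bad or paying is at most
$$\Big(\frac{6\tau}T+e^{-m^2/5}\Big)\big(1+10ne^{CP^2}\big)+5ne^{CP^2}e^{-P^3}.$$
For large $T$ this is at most $e^{-P^2}$, uniformly over attackers and initial states.

If $t$ is not dark, then some time in $[t-2\tau,t]$ is bad or paying. Also $\ell\le1+1/\sigma$ on $\Theta$. So the times that are not dark contribute at most
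$$(1+1/\sigma)(2\tau+1)e^{-P^2}\le2^{-|w|}\tag{9}$$
to the expected average reward over $T$ steps.

### D.3 The loss

**A single target.** By (5), at good times
$$\ell=\tfrac{\eta V}2\big(\alpha/2-D_*+o(1)\big)_+ .$$
This is zero at dark times and at least $\alpha\eta V/5$ at lit times. Since $\eta V=m^{-14}\sqrt{\eta/\sigma}$, the first row of Theorem 2 follows from D.1, (9) and Lemma 2.1.

**The training distribution.** Here $\ell=\eta\,\mathbb E_{z\sim Z}(H-x^\top z)_+$. Let $c_0$ be the total probability of the zero and noise samples. These samples always contribute at least $c_0$ to $\ell$. At good times they contribute exactly $c_0$, because both noise samples are active. We estimate the other contributions to $\ell/\eta$, noting that $m\nu h=m^{-24}$.

At a lit time, the unspoiled cells of every lamp exceed $0.8h$. By (5), their relays have margin below $-h/7$. The $m/4$ lamps therefore contribute at least $m\nu h/30$. Together with D.1, this gives the lower bound.

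At a dark time, the regulator contributes $O(\gamma m^2)=o(\nu h)$, and the sensors contribute $O(\nu gm^2)=O(\nu h)$. For any other variable $v$, let $r_v$ be the number of rules with head $v$. Let $M_v^+$ and $M_v^-$ be the averages of the positive and negative parts of its cells. By (5), its relay and rule samples contribute at most
$$\tfrac\nu2M_v^++r_v\big(m^{-2}h^2+m^{-6}hM_v^-\big).\tag{10}$$

The attacker's share of either average is at most $2\epsilon\tau/\sqrt K=o(h)$. By (6), $M_v^+\le(r_v+1)h$. Apart from the attacker, only relays lower the cells, so (3) gives
$$M_v^-\le\frac{\nu n}K\,(y_v+o(1))=m^{-3}(y_v+o(1)).$$
Thus (10) is $O((r_v+1)\nu h)$. Its sum over all variables other than lamps is $O(m_0\nu h)=o(m\nu h)$.

For a lamp, $y_v\le\delta$ by Lemma C.3(a). By Lemma C.2, (6) is $o(h)$ on its unspoiled cells. On its at most $\delta K/2$ spoiled cells, (6) is at most $2h$. So (10) is $o(\nu h)$ for each lamp.

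Therefore $\ell\le c_0+o(\eta m^{-24})$ at dark times. Together with (9) and Lemma 2.1, this proves the second row of Theorem 2. ∎
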